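# Competition and the emergence of near-critical ferromagnets in communities of freely wired Ising networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been proposed that living systems become critical because they compete to represent one another. Analytical support for this idea comes from agents that adjust a few parameters of a prescribed network. Here each agent is an arbitrary pairwise Ising network of $M$ units and adapts all of its couplings and fields. We study the dynamics of Hidalgo, Grilli, Suweis, Maritan and Muñoz for an infinite community, with linear costs and competition strength $0<c\le1$. We prove that, for $M$ large enough, a community that starts with no preferred spin orientations converges, at long times and then vanishing noise, to a mixture of exact mean-field ferromagnets, each ordered along its own pattern. As $M\to\infty$ their inverse temperature tends to $b/\tanh b$, where $\sinh 2b=2b(1+2c)$. This equals $1+c+O(c^2)$, so it approaches the second-order critical point as competition becomes weak. For large $M$ and small noise, the stationary community is also stable against small perturbations that break its symmetry. For pure competition ($c=1$) it is the only stationary state, and for large $M$ we determine all Nash equilibria.

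## 1. Introduction

Signatures of criticality have been reported in neural populations, gene networks and animal groups [1, 2]. Several were found by fitting Ising networks with unconstrained pairwise couplings to data. A critical point requires both a suitable interaction structure and a finely tuned interaction strength, and an adaptive explanation should account for both.

Hidalgo et al. [3] proposed that the tuning arises when agents try to represent each other, with fitness measured by the Kullback–Leibler divergence. Hidalgo, Grilli, Suweis, Maritan and Muñoz [4] cast this idea as a Langevin dynamics. Expanding around a narrow community, they found that competition drives agents towards large Fisher information and that cooperation drives them away. They tested this on mean-field ferromagnets, and left open the game-theoretic questions of optimal strategies and their stability.

In those tests the ferromagnet is supplied in advance. The interaction structure is also prescribed in the rigorous model of self-organized criticality of Cerf and Gorny [5]. Studies in which the wiring itself evolves have relied on simulation [6, 7], and optimal pairwise networks for related objectives have been sought through numerical search and trial architectures [8, 9]. There is reason to doubt that the mechanism of [4] survives free wiring: among all pairwise networks, the determinant of the Fisher information is largest when there are no interactions (Section 2).

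In this paper we show that competition supplies both the structure and the tuning. We let all $M(M+1)/2$ parameters adapt, in an infinite community with linear costs and a symmetric initial condition. For large $M$, the networks that survive at long times and vanishing noise are exactly Curie–Weiss ferromagnets, up to a relabelling of the two states of each unit. For weak competition, their distance from the critical point is proportional to the strength of competition. The proof uses no moment closure, and the community it describes is not narrow: it splits into $2^M$ types.

Sections 2 and 3 introduce the notation and the model. Section 4 identifies the selected networks. Section 5 treats stability and Nash equilibria, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

## 2. Mathematical preliminaries

An agent has $M$ units $s_i=\pm1$, with arbitrary fields $h_i$ and couplings $J_{ij}$. We absorb the fields by adding a unit $n=M+1$ with $J_{in}=h_i$. The agent is then a point $\mathbf x=(J_{ij})_{i<j}\in\mathbb R^d$, with $d=\binom n2$ and

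$$P(s|\mathbf x)=2^{-n}e^{H(s)-\psi(\mathbf x)},\qquad H(s)=\sum_{i<j\le n}J_{ij}s_is_j .$$

The variables $(s_is_n)_{i\le M}$ have the original law and are independent of the fair sign $s_n$, so no divergence is changed. We identify $\mathbf x$ with the symmetric matrix $J$ with zero diagonal. We write $\langle\cdot\rangle$ for averages, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $C$ and $\kappa$ denote positive constants.

**The Kullback–Leibler divergence** is

$$D(\mathbf x,\mathbf y)=\Big\langle\log\frac{P(\cdot|\mathbf x)}{P(\cdot|\mathbf y)}\Big\rangle_{\mathbf x}=\psi(\mathbf y)-\psi(\mathbf x)-\mathbf q(\mathbf x)\cdot(\mathbf y-\mathbf x),\tag{1}$$

where $\mathbf q=\nabla\psi$ has components $q_{ij}=\langle s_is_j\rangle$.

**The Fisher information** is $\chi=\nabla^2\psi$. Hadamard's inequality gives $\det\chi\le\prod_{i<j}(1-q_{ij}^2)\le1$, and the value $1$ is attained only at $\mathbf x=0$.

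**Gauge transformations** are the maps $J_{ij}\mapsto\xi_i\xi_jJ_{ij}$, with $\xi\in\{\pm1\}^n$. They exchange the two states of some units, preserve $\psi$, and multiply $q_{ij}$ by $\xi_i\xi_j$. Let $J^\circ$ have all off-diagonal entries equal to $1/n$. Then $\gamma J^\circ$ is the Curie–Weiss ferromagnet at inverse temperature $\gamma$, whose critical point is $\gamma=1$. Its gauge transforms are the *Mattis networks* [10], and $\xi$ is called the pattern.

**The dual total correlation** [11] is $B=S(s)-\sum_iS(s_i|s_{-i})$, where $S$ is the Shannon entropy and $s_{-i}$ denotes all units but $i$. Let $\ell=Js$ be the vector of local fields and $\mu_i=\tanh\ell_i=\langle s_i|s_{-i}\rangle$. Reveal the units in any order, and let $\hat\mu_i$ be the mean of $s_i$ given those revealed before it. The chain rule and Pinsker's inequality give

$$B=\sum_i\langle k(\mu_i,\hat\mu_i)\rangle\ \ge\ \tfrac12\sum_i\langle(\mu_i-\hat\mu_i)^2\rangle ,\tag{2}$$

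where $k$ is the divergence between two single spins with the stated means.

## 3. Model

We use the cooperation–competition model of [4] with the linear potential $V(D)=D$. An agent $\mathbf x$ facing an agent $\mathbf y$ pays

$$D(\mathbf y,\mathbf x)-c\,D(\mathbf x,\mathbf y),\qquad c=1-2\nu\in[-1,1],$$

where $\nu$ is the symmetry coefficient of [4]. Agents compete if $c>0$ and cooperate if $c<0$. The case $c=1$ is a zero-sum game.

A community is a probability measure $\rho$ on $\mathbb R^d$ with finite first moment. Let $\bar{\mathbf x}$ and $\bar{\mathbf q}$ be the $\rho$-averages of $\mathbf x$ and $\mathbf q$. By (1), the average cost of an agent is, up to an additive constant,

$$W_\rho(\mathbf x)=U(\mathbf x)-\bar{\mathbf q}\cdot\mathbf x+c\,\bar{\mathbf x}\cdot\mathbf q(\mathbf x),\tag{3}$$

where

$$U(\mathbf x)=D(0,\mathbf x)-cD(\mathbf x,0)=(1+c)\psi-c\,\mathbf x\cdot\nabla\psi .\tag{4}$$

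Each agent descends its cost with noise of intensity $T>0$. For an infinite community the equation of [4] is

$$\partial_t\rho=\nabla\cdot(\rho\nabla W_\rho)+T\nabla^2\rho .\tag{5}$$

We need two elementary facts, at fixed $n$. First, all derivatives of $\psi$ and $U$ of positive order are bounded. Indeed, they are sums of joint cumulants of bounded variables and at most one factor $\log P$, and $\langle|\log P|\rangle\le n\log2$. The drift in (5) is therefore bounded by $C(1+|\bar{\mathbf x}|)$ and is Lipschitz for bounded $\bar{\mathbf x}$. Hence the associated McKean–Vlasov diffusion exists and is unique [12].

Second,

$$U\ge\kappa|\mathbf x|-C,\qquad \mathbf x\cdot\nabla U=\langle H\rangle-c\operatorname{Var}(\log P)\ge\kappa|\mathbf x|-C.\tag{6}$$

This holds because $\langle H\rangle\ge\psi\ge\max|J_{ij}|-n\log2$, while $D(\mathbf x,0)$ and $\operatorname{Var}(\log P)$ are bounded.

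## 4. Analytical results

### 4.1. Community dynamics

Call a community *unbiased* if it is invariant under gauge transformations. One example is the blank community, in which every agent has $\mathbf x=0$. Another has independent couplings with symmetric distributions.

**Proposition 1.** *Every initially unbiased solution of (5) converges in total variation to the stationary state $\rho_T\propto e^{-U/T}$. If $c=1$, there is no other stationary state, biased or not.*

*Proof.* The function $U$ is gauge invariant. The linear Fokker–Planck equation with potential $U$ therefore keeps the community unbiased, so that $\bar{\mathbf x}=\bar{\mathbf q}=0$. Its solution thus solves (5). It converges to $\rho_T$ because the diffusion is nondegenerate and $e^{-U/T}$ is integrable by (6).

Any stationary state satisfies $\rho\propto e^{-W_\rho/T}$. Hence

$$T\int(\rho-\rho_T)\log\frac{\rho}{\rho_T}=\int(\rho-\rho_T)(U-W_\rho)=(1-c)\,\bar{\mathbf x}\cdot\bar{\mathbf q}.$$

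For $c=1$ this forces $\rho=\rho_T$. ∎

As $T\to0$, the state $\rho_T$ concentrates on the global minimizers of $U$. For $c\le0$ the only minimizer is $\mathbf x=0$, by (4). For $c>0$ we must solve a nonconvex problem over all Ising networks, including sparse, modular and frustrated ones.

### 4.2. The networks selected by competition

For $0<c\le1$, let $b>0$ be the unique solution of

$$\frac{\sinh 2b}{2b}=1+2c,\tag{7}$$

and put

$$m=\tanh b,\qquad \beta=\frac bm,\qquad v=1-m^2,\qquad a=\beta v=\frac1{1+2c}.$$

**Theorem 1.** *For each $0<c\le1$ there is $n_0(c)$ such that, for $n\ge n_0(c)$, the global minimizers of $U$ are exactly the $2^M$ Mattis networks*

$$J_{ij}=\frac{\beta_n}{n}\,\xi_i\xi_j,\qquad \xi\in\{\pm1\}^n,\tag{8}$$

*with a common inverse temperature $\beta_n=\beta+O(1/n)$. The Hessian of $U$ is positive definite at each of them.*

The starting point is an exact identity. Define

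$$I(z)=z\tanh z-\log\cosh z,\qquad g(z)=(1+c)I(z)-\tfrac12z\tanh z .$$

The function $g$ is even, and

$$g'(z)=\frac{2z(1+2c)-\sinh2z}{4\cosh^2z}.$$

Thus $\phi=g(b)-g$ is nonnegative, vanishes only at $\pm b$, and grows like $|z|/2$. Moreover $\phi''(b)=m^2-cv$, which is positive because $\cosh2b>1+2c$.

For any network, $S(s_i|s_{-i})=\log2-\langle I(\ell_i)\rangle$. Consequently

$$D(\mathbf x,0)=\sum_i\langle I(\ell_i)\rangle-B,\qquad \langle H\rangle=\tfrac12\sum_i\langle\ell_i\tanh\ell_i\rangle .$$

Since $U=\langle H\rangle-(1+c)D(\mathbf x,0)$, we obtain

$$U=-n\,g(b)+\Phi+(1+c)B,\qquad \Phi=\sum_i\langle\phi(\ell_i)\rangle .\tag{9}$$

Competition thus asks that every unit feel a field of strength $b$, at the least possible cost in correlation.

The leading-order bound $U\ge-ng(b)$ also follows from the entropy inequality of Polyanskiy and Samorodnitsky [13, Theorem 4], an infinitesimal form of Mrs Gerber's lemma. It cannot identify the network, since all regular ferromagnets of diverging degree share the Curie–Weiss free energy [14]. The wiring is decided by the terms of order one,

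$$\Phi^*=\frac{\phi''(b)\beta^2v}{2(1-a)},\qquad B^*=\log2-\tfrac12\log(1-a)-\tfrac a2 .\tag{10}$$

Appendix A shows that $\Phi+(1+c)B\to\Phi^*+(1+c)B^*$ for the network $\beta J^\circ$, and analyses its neighbourhood. Appendix B contains the main step. For any sequence of networks with $\Phi$ and $B$ bounded, we show that $\liminf\Phi\ge\Phi^*$ and $\liminf B\ge B^*$ separately. Equality in both forces the network into that neighbourhood, up to gauge.

### 4.3. Emergence of criticality

**Corollary.** *Let $0<c\le1$ and $n\ge n_0(c)$. As $t\to\infty$ and then $T\to0$, every initially unbiased community converges weakly to the uniform mixture of the networks (8). In the subsequent limit $M\to\infty$, each agent has inverse temperature $\beta$, spontaneous magnetization $m$ along its pattern, and susceptibility*

$$\frac{\partial m}{\partial h}\Big|_{h=0^+}=\frac1{2c\beta}$$

*to a field $h$ along that pattern. As $c\to0^+$,*

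$$\beta=1+c+O(c^2),\qquad m\sim\sqrt{3c},\qquad \frac{\partial m}{\partial h}\sim\frac1{2c}.$$

*For $c\le0$ the same limits $t\to\infty$, $T\to0$ give the blank community.*

*Proof.* Convergence follows from Proposition 1, Theorem 1 and gauge invariance. The Curie–Weiss equation $m=\tanh(\beta m+h)$ gives the susceptibility $v/(1-a)=1/(2c\beta)$. Finally, (7) gives $b^2=3c+O(c^2)$, and $\beta=1+b^2/3+O(b^4)$. ∎

Pure competition gives $\beta\simeq1.596$, well inside the ordered phase. The critical point is approached at the border between competition and neutrality.

## 5. Biased communities: stability and best strategies

A symmetric solution would be of little interest if a small bias could destroy it. The next result, proved in Appendix C, excludes this.

**Theorem 2.** *Let $0<c\le1$, let $n$ be large enough depending on $c$, and let $T$ be small enough depending on $c$ and $n$. There are $\delta,\kappa,C>0$, depending on $c,n,T$, such that every solution $\rho=(1+u_t)\rho_T$ of (5) with $\|u_0\|_{L^2(\rho_T)}\le\delta$ satisfies*

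$$\|u_t\|_{L^2(\rho_T)}\le Ce^{-\kappa t}\|u_0\|_{L^2(\rho_T)} .$$

We can also describe optimal play without reference to a dynamics. A community $\rho$ is a *Nash equilibrium* if it is concentrated on global minimizers of $W_\rho$.

**Theorem 3.** *Let $0<c\le1$ and let $n$ be large enough depending on $c$.*

1. *No community of identical agents is a Nash equilibrium.*
2. *Every mixture of the networks (8) with $\overline{\xi_i\xi_j}=0$ for all $i\ne j$ is a Nash equilibrium.*
3. *If $c=1$, there are no others. Every equilibrium then contains at least $M+1$ distinct networks. Those with exactly $M+1$ are the uniform mixtures whose patterns are the rows of a Hadamard matrix.*

*Proof.* (1) Suppose that $D(\mathbf y,\mathbf x)\ge cD(\mathbf x,\mathbf y)$ for all $\mathbf x$. Taking $\mathbf x=0$ shows that the average of $-\log P(\xi|\mathbf y)$ over uniform $\xi$ is at most $(1+1/c)n\log2$. For $f(s)=(\xi\cdot s)^2/n$, the average of $\langle e^{f/4}\rangle_{\mathbf y}$ over $\xi$ is at most $\sqrt2$. By Markov's inequality, some $\xi$ satisfies both $P(\xi|\mathbf y)\ge e^{-Cn}$ and $\langle e^{f/4}\rangle_{\mathbf y}\le5$, with $C$ depending only on $c$. In particular $\langle f\rangle_{\mathbf y}\le7$.

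Let $\mathbf y_t$ be the network obtained by adding $tf$ to the Hamiltonian, and set

$$\Gamma(t)=D(\mathbf y,\mathbf y_t)=\log\big\langle e^{t(f-\langle f\rangle_{\mathbf y})}\big\rangle_{\mathbf y}.$$

Then $D(\mathbf y_t,\mathbf y)=t\Gamma'-\Gamma$, so $t\Gamma'\le(1+1/c)\Gamma$. Hence $\Gamma(t)\le(4t)^{1+1/c}\log5$ for $t\ge1/4$. But the single configuration $s=\xi$ gives $\Gamma(t)\ge t(n-7)-Cn$. At $t=C+1$ these bounds are incompatible for large $n$.

(2) Such a mixture has $\bar{\mathbf x}=\bar{\mathbf q}=0$, so $W_\rho=U$.

(3) Let $\rho_0$ be the uniform mixture of (8). If $c=1$ and $\rho$ is an equilibrium, then (3) gives

$$\int U\,d\rho=\int W_\rho\,d\rho=\min W_\rho\le\int W_\rho\,d\rho_0=\min U .$$

So $\rho$ is a mixture of the networks (8), and each of those networks minimizes $W_\rho$. Therefore $\bar{\mathbf q}=\chi\bar{\mathbf x}$ at each of them.

Averaging over patterns removes the off-diagonal entries of $\chi$. This leaves $\bar q_{ij}=(1-q_*^2)\bar x_{ij}$, where $q_*\to m^2$ is the pair correlation of $\beta_nJ^\circ$. On the other hand, $\bar q_{ij}=q_*\overline{\xi_i\xi_j}$ and $\bar x_{ij}=(\beta_n/n)\overline{\xi_i\xi_j}$. For large $n$ this forces $\overline{\xi_i\xi_j}=0$.

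The rest is the classical rank argument for orthogonal arrays. If the patterns $\xi^r$ have weights $p_r$, the matrix with rows $\sqrt{p_r}\,\xi^r$ has $n$ orthonormal columns. It has at least $n$ rows, and if it has exactly $n$, its rows are orthonormal too. ∎

## 6. Discussion

The link between competition and criticality found in [4] survives free wiring, but the mechanism changes. Agents do not gather at a common maximum of the Fisher information. Each builds a ferromagnet around a pattern of its own, and $c$ sets its distance from the critical point. In this respect $c$ acts like the slow driving of self-organized criticality [15]. The diversity of the community, which [4] suggested might be related to bet-hedging, is unavoidable at a Nash equilibrium of large competing networks.

The results have definite limits. They concern pairwise networks, linear costs and an infinite community, with limits taken in the order $t\to\infty$, $T\to0$, $M\to\infty$, $c\to0$. We give no estimate of $n_0(c)$ or of the convergence time. For $c<1$ the blank network is a local minimum of $U$, so leaving it requires noise. We do not prove convergence from strongly biased initial conditions, and for $0<c<1$ we do not exclude other biased equilibria.

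## Appendix A. The mean-field network and its neighbourhood

In Appendices A and B, $c\in(0,1]$ is fixed and constants do not depend on $n$.

For $\gamma>1$ let $m_\gamma>0$ solve $m_\gamma=\tanh\gamma m_\gamma$. Then $m_\beta=m$, and

$$c\beta\,\partial_\gamma m_\gamma\big|_{\beta}=\frac{c\,a\,m}{1-a}=\frac m2 .\tag{A.1}$$

Let $E_z$ denote the average over independent spins of mean $z$. For even observables $f$, the Hubbard–Stratonovich transformation gives

$$\langle f\rangle_{\gamma J^\circ}=\int_0^\infty E_{\tanh h}f\;\pi_\gamma(dh),\qquad \pi_\gamma(dh)\propto e^{-nh^2/2\gamma}\cosh^nh\,dh .\tag{A.2}$$

The exponent has a unique nondegenerate maximum at $h=\gamma m_\gamma$. Laplace expansions therefore hold uniformly for $\gamma$ near $\beta$ and may be differentiated in $\gamma$. In particular, $h$ and $h^2$ have variances $O(1/n)$ under $\pi_\gamma$.

**Lemma A1.** *We have $U(\beta J^\circ)+ng(b)\to\Phi^*+(1+c)B^*$. On a fixed neighbourhood of $\beta$, and for large $n$, the function $\gamma\mapsto U(\gamma J^\circ)$ has a positive second derivative of order $n$ and a unique minimizer $\beta_n=\beta+O(1/n)$.*

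*Proof.* Laplace's method gives

$$\psi(\gamma J^\circ)=n\big[\log\cosh\gamma m_\gamma-\tfrac12\gamma m_\gamma^2\big]+r(\gamma)+O(1/n),$$

$$r(\gamma)=\log2-\tfrac\gamma2-\tfrac12\log\big(1-\gamma(1-m_\gamma^2)\big).$$

The square bracket has derivative $m_\gamma^2/2$. By (4),

$$U(\gamma J^\circ)=-n\,g(\gamma m_\gamma)+(1+c)r-c\gamma r'+O(1/n).$$

The second assertion follows, since $g'(b)=0>g''(b)$ and $\gamma m_\gamma$ has positive derivative. Using (A.1), $\beta m^2=\beta-a$ and $2ca=1-a$, the term of order one at $\gamma=\beta$ equals

$$(1+c)\big[\log2-\tfrac12\log(1-a)\big]+\frac{2a\beta-a-1}{4(1-a)} .$$

This agrees with (10), because $\Phi^*=a(2\beta-1-a)/[4(1-a)]$ and $(1+c)a/2=(1+a)/4$. ∎

Let $\mathbf 1=(1,\dots,1)$. For a symmetric matrix $K$ with zero diagonal and $\mathbf 1\cdot K\mathbf 1=0$, put $\|K\|^2=\|K\|_F^2+|K\mathbf 1|^2$.

**Lemma A2.** *Let $\alpha=(1-c)v^2+2m^2v>0$. As $n\to\infty$, $\gamma\to\beta$ and $\|K\|\to0$,*

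$$U(\gamma J^\circ+K)-U(\gamma J^\circ)=\frac\alpha4\|K\|_F^2+\frac{m^2\phi''(b)}2|K\mathbf 1|^2+o(\|K\|^2).$$

*Proof.* Put $Q=\frac12s\cdot Ks$, $w=K\mathbf 1$ and $y=s-z\mathbf 1$. Then

$$Q=\tfrac12y\cdot Ky+z\,w\cdot y,\qquad w\cdot s=w\cdot y,\qquad Ks=Ky+zw .$$

Hence $E_zQ=0$ and

$$E_zQ^2=\tfrac12(1-z^2)^2\|K\|_F^2+z^2(1-z^2)|w|^2.\tag{A.3}$$

Let $Y=|Q|+|w\cdot s|+|Ks|$. For independent, centred, bounded variables $y_i$, the Hanson–Wright and Hoeffding inequalities [16] bound the subexponential norms of $y\cdot Ky$ and $|Ky|$ by $C\|K\|_F$, and that of $w\cdot y$ by $C|w|$. Thus $E_z[Y^3e^{2Y}]=O(\|K\|^3)$, uniformly in $z$ and $n$.

Let $F(t)=e^t-1-t-t^2/2$. Both $E_zF(Q)$ and $E_z[QF'(Q)]$ are $O(\|K\|^3)$. To control the dependence on $z$, write

$$\partial_jf=\tfrac12\big(f|_{s_j=1}-f|_{s_j=-1}\big),$$

so that $\frac d{dz}E_zf=\sum_jE_z\partial_jf$. Taylor's formula gives

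$$\sum_j\partial_jF(Q)=F'(Q)\,w\cdot s+O\Big(|Ks|^2\max_{|t|\le2Y}|F''(t)|\Big)=O(Y^3e^{2Y}).$$

So $h\mapsto E_{\tanh h}F(Q)$ has Lipschitz constant $O(\|K\|^3)$. By (A.2), $\partial_\gamma\langle F(Q)\rangle$ is the covariance of this function with $nh^2/2\gamma^2$. It is therefore $O(\|K\|^3)$ as well.

By (4), the difference to be computed is

$$\big(1+c-c\,\partial_\theta-c\gamma\,\partial_\gamma\big)\log\langle e^{\theta Q}\rangle_{\gamma J^\circ}\Big|_{\theta=1}=\tfrac12\big(1-c-c\gamma\,\partial_\gamma\big)\langle Q^2\rangle_{\gamma J^\circ}+O(\|K\|^3).$$

By Laplace's method and (A.1), this equals $\frac12(1-c-\frac m2\partial_z)E_zQ^2$ at $z=m$, up to $o(\|K\|^2)$. Inserting (A.3) proves the lemma. ∎

**The Hessian.** Under permutations of the units, $\mathbb R^d$ splits into three inequivalent irreducible subspaces:

$$\mathcal E_0=\mathbb RJ^\circ,\qquad \mathcal E_1=\Big\{K_{ij}=u_i+u_j:\ \sum_i u_i=0\Big\},\qquad \mathcal E_2=\{K:\ K\mathbf 1=0\}.$$

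At $\beta_nJ^\circ$, the matrices $\nabla^2U$ and $\chi$ act on $\mathcal E_p$ as scalars $\Lambda_p$ and $\chi_p$. The squared length of $K$ in $\mathbb R^d$ is $\frac12\|K\|_F^2$, and on $\mathcal E_1$ we have $|K\mathbf 1|^2=\frac{n-2}2\|K\|_F^2$. The preceding expansions give

$$\Lambda_2\to\alpha,\qquad\chi_2\to v^2,\qquad \kappa n\le\Lambda_0,\Lambda_1,\chi_0,\chi_1\le Cn .\tag{A.4}$$

## Appendix B. Lower bounds over all networks

Throughout, $J$ runs through an arbitrary sequence of networks with $n\to\infty$ and with $\Phi$ and $B$ bounded. It is known that small dual total correlation forces a measure to be close to a mixture of product measures [17]. We need sharp constants, and obtain them by a direct argument.

Put $X_j=s_j-\mu_j$, $v_j=1-\mu_j^2$ and $\xi_i=\operatorname{sgn}\ell_i$, with $\operatorname{sgn}0=1$. Note that $\xi$ now depends on $s$. Conditioning on $s_{-j}$ gives the usual integration by parts,

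$$\langle X_jf\rangle=\langle v_j\,\partial_jf\rangle .\tag{B.1}$$

If $F''$ is bounded, then

$$\partial_jF(\ell_i)=J_{ij}\int_0^1F'(\ell_i-2\theta J_{ij}s_j)\,d\theta=J_{ij}F'(\ell_i)+O(J_{ij}^2).\tag{B.2}$$

### B.1. A priori bounds

**Lemma B1.** *There are constants $L\ge b$ and $C$ such that, for all $i$ and all $u\in\mathbb R^n$,*

$$\langle|\ell_i|\rangle\le L,\qquad \|J\|_F\le C,\qquad \langle(u\cdot X)^2\rangle\le C|u|^2,\qquad \langle|\ell-b\xi|\rangle+\langle|J\xi-\beta\xi|\rangle\le C .$$

*Proof.* We have $\phi(z)\ge\kappa\min(\delta^2,\delta)$, where $\delta=\big||z|-b\big|$. Hence $|\ell-b\xi|\le C(1+\sum_i\phi(\ell_i))$. This bounds $\langle|\ell-b\xi|\rangle$ and $\langle|\ell_i|\rangle$.

Let $G_{ij}=\langle X_j\mu_i\rangle$. Then $G_{ii}=0$, and $G_{ij}=-\langle X_iX_j\rangle$ for $i\neq j$. So $G$ is symmetric and

$$\langle(u\cdot X)^2\rangle\le(1+\|G\|_F)|u|^2 .$$

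Reveal the units in their natural order. For $j>i$ we have $\langle X_j\hat\mu_i\rangle=0$. By Cauchy–Schwarz and (2),

$$\tfrac12\|G\|_F^2=\sum_i\Big\langle(\mu_i-\hat\mu_i)\sum_{j>i}G_{ij}X_j\Big\rangle\le\Big[2B\,(1+\|G\|_F)\,\tfrac12\|G\|_F^2\Big]^{1/2}.$$

Thus $\|G\|_F\le C$, which gives the bound on $u\cdot X$.

With probability at least $1/2$, both $|\ell_i|$ and $|\ell_j|$ are at most $4L$. Also, $\partial_j\mu_i$ always has the sign of $J_{ij}$. Therefore (B.1) and (B.2) give $|G_{ij}|\ge\kappa\min(|J_{ij}|,1)$, and $\langle v_j\rangle\ge\kappa$. Since $|J_{ij}|\langle v_j\rangle=|\langle X_j\ell_i\rangle|\le2L$, the couplings are bounded. Hence $\|J\|_F\le C\|G\|_F\le C$.

It follows that $\langle|JX|^2\rangle\le C$. The last bound now follows from $|\mu-m\xi|\le|\ell-b\xi|$ and

$$m(J\xi-\beta\xi)=(\ell-b\xi)-JX-J(\mu-m\xi).\qquad∎$$

For random vectors or arrays, write $Q\approx Q'$ if the mean square difference, averaged over the indices, tends to zero. Since $|\ell|$ and $|J\xi|$ are at most $C\sqrt n$, Lemma B1 gives

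$$\ell_i\approx b\xi_i,\qquad\mu_i\approx m\xi_i,\qquad v_i\approx v,\qquad(J\xi)_i\approx\beta\xi_i,\qquad n^{-1}\langle\xi\cdot J\xi\rangle\to\beta .$$

We repeatedly use the following consequence of Cauchy–Schwarz. If $\|K\|_F\le C$ and $Q\approx Q'$, then

$$n^{-1}\sum_{i,j}\langle K_{ij}(Q_{ij}-Q'_{ij})\rangle\to0.\tag{B.3}$$

### B.2. Fluctuations of the fields

Let $\tau(z)=\operatorname{sgn}(|z|-b)\sqrt{\phi(z)}$. This function is smooth, even and strictly increasing on $[0,\infty)$. Its first two derivatives are bounded, and $\tau'(b)^2=\phi''(b)/2$. With $\bar\tau=n^{-1}\sum_i\tau(\ell_i)$,

$$\Phi=n\langle\bar\tau^2\rangle+\sum_i\big\langle(\tau(\ell_i)-\bar\tau)^2\big\rangle.\tag{B.4}$$

**Lemma B2.** $\liminf n\langle\bar\tau^2\rangle\ge\Phi^*$.

*Proof.* Let $Z=\sum_j\mu_jX_j$. As $\mu_j$ does not depend on $s_j$, (B.1)–(B.3) give

$$\langle Z\bar\tau\rangle=\frac1n\sum_{i,j}J_{ij}\langle\mu_jv_j\tau'(\ell_i)\rangle+O(1/n)\ \longrightarrow\ mv\beta\,\tau'(b).$$

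In the same way,

$$\frac{\langle Z^2\rangle}n=\frac1n\sum_j\langle\mu_j^2v_j\rangle+\frac1n\sum_{i,j}J_{ij}\langle\mu_jv_jv_i(X_i-\mu_i)\rangle+O(1/n)\ \longrightarrow\ m^2v(1-a).$$

Here the term containing $X_i$ is $mv^2n^{-1}\langle\xi\cdot JX\rangle+o(1)=o(1)$. The claim follows from $\langle\bar\tau^2\rangle\ge\langle Z\bar\tau\rangle^2/\langle Z^2\rangle$. ∎

### B.3. The cost of correlations

**Lemma B3.** *We have $\liminf B\ge B^*$. If $B\to B^*$, then $\big\langle\|J-\beta\xi\xi^{\mathsf T}/n\|_F^2\big\rangle\to0$.*

*Proof.* Give the units independent uniform labels $t_i\in[0,1]$, independent of $s$, and reveal them in order of decreasing label. Averages now include the labels. Put $\varepsilon=n^{-1/2}$ and $A=\{i:t_i>1-\varepsilon\}$. Write $j\prec i$ if $t_j<t_i\le1-\varepsilon$. Conditioning on a small random set is the pinning device used in correlation rounding [18].

*Step 1: the units in $A$ contribute at least $\log2$.* For fixed labels, their contribution to (2) is $S(s_A)-\sum_{i\in A}S(s_i|s_{-i})$. This is at least the mutual information between $s_A$ and $s_{A^c}$.

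Consider $\Theta=\sum_{i\in A,\,j\notin A}J_{ij}s_is_j$. Given $s$, its mean is $\varepsilon(1-\varepsilon)\,s\cdot\ell$, and its variance is at most $\varepsilon|\ell|^2+2\varepsilon^2\|J\|_F^2\le C\sqrt n$. Moreover,

$$\frac{s\cdot\ell}n=\frac{\mu\cdot\ell+s\cdot JX}n\to bm\quad\text{in probability}.$$

So $\Theta>0$ with probability tending to one. If $s_A$ and $s_{A^c}$ were independent given the labels, with the same marginals, spin-flip symmetry would make this probability at most $1/2$. By data processing, the averaged mutual information is at least $\log2-o(1)$.

*Step 2: the units in $A$ reveal the pattern.* Put $\hat\ell_i=\varepsilon^{-1}\sum_{k\in A}J_{ik}s_k$. Averaging over labels gives $\langle|\hat\ell-\ell|^2\rangle\le\|J\|_F^2/\varepsilon=o(n)$. Hence $\eta_i=\operatorname{sgn}\hat\ell_i$ satisfies $\eta_i\approx\xi_i$. It depends only on the labels and on $s_A$. Also, $\hat\mu_i\approx m\xi_i$ by (2).

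*Step 3: a square root of the remaining terms.* Define

$$\omega(z,u)=\operatorname{sgn}(\tanh z-u)\sqrt{2k(\tanh z,u)} .$$

We have $k(\tanh z,\tanh h)=\int_h^z(y-h)\cosh^{-2}y\,dy$. It follows that $\omega$ is smooth, that $\partial_z\omega>0$, and that $\partial_z\omega=\sqrt{1-u^2}$ when $\tanh z=u$. Its first two $z$-derivatives are uniformly bounded for $|u|\le u_0=\tanh4L$.

Set $\omega_i=\omega(\ell_i,\hat\mu_i)$ if $i\notin A$ and $|\hat\mu_i|\le u_0$, and $\omega_i=0$ otherwise. By Step 1,

$$B\ge\log2+\tfrac12\sum_i\langle\omega_i^2\rangle-o(1).\tag{B.5}$$

For $j\prec i$, the variable $\hat\mu_i$ does not depend on $s_j$. The integral in (B.2) therefore gives $v_j\partial_j\omega_i=J_{ij}Q_{ij}$, with $0\le Q_{ij}\le C$. Put $Q_{ij}=0$ for all other pairs. We claim that

$$Q_{ij}\approx v^{3/2}\,1_{\{t_j<t_i\}},\qquad\langle Q_{ij}\rangle\ge\kappa\quad\text{for every }i\ne j.\tag{B.6}$$

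The first statement follows by bounded convergence from $J_{ij}\approx0$, $\ell_i\approx b\xi_i$, $\hat\mu_i\approx m\xi_i$ and $v_j\approx v$.

For the second, fix labels with $j\prec i$, an event whose probability tends to $1/2$. Jensen's inequality gives $\langle\operatorname{artanh}|\hat\mu_i|\rangle\le L$. So with probability at least $1/4$ we have $|\ell_i|,|\ell_j|\le4L$ and $|\hat\mu_i|\le u_0$. On that event $Q_{ij}\ge\kappa$, because $J_{ij}$ is bounded.

*Step 4: a linear approximation of $\omega_i$.* Let

$$Z_i=\sum_{k\prec i}\eta_kX_k,\qquad Y_i=\frac{\beta\sqrt v}{n(1-at_i)}\,\eta_iZ_i .$$

For $j\prec i$ we have $\partial_jZ_i=\eta_j-\sum_{k\prec i}\eta_k\partial_j\mu_k$. As arrays in $(i,j)$,

$$\sum_{k\prec i}\eta_k\partial_j\mu_k\approx\sum_{k\prec i}J_{jk}\eta_kv_k\approx v\sum_{k\prec i}J_{jk}\xi_k\approx v\,t_i(J\xi)_j\approx a\,t_i\,\xi_j .$$

The first relation uses (B.2), and the second uses the bounded operator norm of $J$. For the third, condition on $s$ and on $t_i\le1-\varepsilon$. The events $k\prec i$, for $k\neq i$, are then independent with probability $t_i$. The mean square error, summed over $j$, is thus $O(\|J\|_F^2)$.

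Now let $K$ be any matrix that depends only on the labels and $s_A$, with $\|K\|_F\le C$. Put $Y_i^K=\sum_{j\prec i}K_{ij}X_j$. By (B.1) and (B.3),

$$\sum_i\langle\omega_iY_i^K\rangle=\sum_{i,j}\langle K_{ij}J_{ij}Q_{ij}\rangle,\qquad \sum_i\langle Y_iY_i^K\rangle=\frac{\beta v^{3/2}}n\Big\langle\sum_{j\prec i}K_{ij}\xi_i\xi_j\Big\rangle+o(1).\tag{B.7}$$

Take $K_{ij}=\beta\sqrt v\,\eta_i\eta_j/[n(1-at_i)]$, so that $Y^K=Y$. Use (B.3), (B.6) and the independence of $\xi$ from the labels. Both sums in (B.7) then converge to

$$\int_0^1\frac{a^2t}{1-at}\,dt=-\log(1-a)-a .$$

Expanding the square in (B.5) yields

$$B\ge B^*+\tfrac12\sum_i\langle(\omega_i-Y_i)^2\rangle-o(1).\tag{B.8}$$

This proves the first assertion.

*Step 5: the case of equality.* Suppose that $B\to B^*$, and take $K=J$. Lemma B1 bounds $\sum_i\langle(Y_i^J)^2\rangle$. By (B.8), the two sums in (B.7) therefore differ by $o(1)$. The second tends to $\beta^2v^{3/2}/2$. With $w_{ij}=2v^{-3/2}\langle Q_{ij}\rangle$, this says that $\sum w_{ij}J_{ij}^2\to\beta^2$.

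Since $w_{ij}\approx1$, (B.3) gives

$$\sum_{i\ne j}w_{ij}\big\langle(J_{ij}-\beta\xi_i\xi_j/n)^2\big\rangle\ \longrightarrow\ \beta^2-2\beta^2+\beta^2=0 .$$

All these weights are at least $\kappa$, by (B.6), and the diagonal contributes $\beta^2/n$. ∎

### B.4. Proof of Theorem 1

Global minimizers exist by (6). Take any sequence of them with $n\to\infty$. By (9) and Lemma A1,

$$\limsup\,[\Phi+(1+c)B]\le\Phi^*+(1+c)B^* .$$

Lemmas B2 and B3, with (B.4), then imply that $B\to B^*$ and that, in probability,

$$\bar\tau\to0,\qquad\sum_i(\tau(\ell_i)-\bar\tau)^2\to0,\qquad\|J-\beta\xi\xi^{\mathsf T}/n\|_F\to0.\tag{B.9}$$

To apply Lemma A2 we must also control the row sums. Let $\Pi$ be the orthogonal projection onto $\xi^\perp$. We show that $|\Pi J\xi|\to0$. All limits of random quantities below are in probability.

The restriction of $\tau$ to $[0,\infty)$ has a Lipschitz inverse near $\tau(b)=0$. Put $b'=\tau^{-1}(\bar\tau)$, so that $b'\to b$. By (B.9), $|\ell-b'\xi|\to0$, and hence $|\mu-\xi\tanh b'|\to0$.

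By (B.9) there are also deterministic unit vectors $e$ with $\|J-\beta ee^{\mathsf T}\|_F\to0$ and $|\Pi e|\to0$. Lemma B1 shows that $e\cdot X$ is bounded in probability and that $|(J-\beta ee^{\mathsf T})X|\to0$. Therefore $|\Pi JX|\to0$. Applying $\Pi$ to $\ell=J\mu+JX$ gives $|\Pi J\xi|\to0$.

For each $n$ we can now choose a configuration whose pattern $\xi$ satisfies

$$\|J-\beta\xi\xi^{\mathsf T}/n\|_F+|\Pi J\xi|\to0 .$$

Apply the gauge transformation that sends this pattern to $\mathbf 1$, and write $J=\gamma J^\circ+K$ with $\mathbf 1\cdot K\mathbf 1=0$. Then $\gamma\to\beta$, $\|K\|_F\to0$ and $|K\mathbf 1|=|\Pi J\mathbf 1|\to0$.

Since $J$ is a minimizer, Lemma A2 forces $K=0$ for large $n$. Lemma A1 then forces $\gamma=\beta_n$. The sequence was arbitrary, so this holds for all minimizers once $n$ is large. Gauge invariance gives all the networks (8), and (A.4) gives the statement about the Hessian. ∎

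## Appendix C. Proof of Theorem 2

**Reduction to a determinant.** We work with mean-zero functions in $L^2(\rho_T)$, with scalar product $(\cdot,\cdot)$. Let $\nabla^*$ be the adjoint of $\nabla$, and let

$$\mathcal L=T\nabla^*\nabla=-T\nabla^2+\nabla U\cdot\nabla .$$

A smooth potential that is bounded below and satisfies $\mathbf x\cdot\nabla U\ge\kappa|\mathbf x|$ outside a ball obeys a Poincaré inequality [19, Corollary 1.6]. By (6), $\mathcal L$ therefore has a spectral gap.

With $f_u=(\mathbf q,u)\cdot\mathbf x-c\,(\mathbf x,u)\cdot\mathbf q$, equation (5) becomes

$$\partial_tu=-\mathcal Lu+T^{-1}\mathcal Lf_u+\nabla^*(u\nabla f_u).$$

The second term has finite rank. The third is a bounded quadratic map from $L^2$ to the space with norm $\|\mathcal L^{-1/2}\cdot\|$, because $\|\nabla f_u\|_\infty\le C\|u\|$. The principle of linearized stability for semilinear parabolic equations [20, Theorem 5.1.1] thus applies. It gives local exponential stability in $L^2$ whenever the spectrum of the linear part lies in a half-plane $\operatorname{Re}z\le-\kappa$.

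Define $R_{fg}(z)=T^{-1}(f,\mathcal L(\mathcal L+z)^{-1}g)$. To the right of the spectrum of $-\mathcal L$, a point $z$ belongs to the spectrum of the linear part only if

$$u=T^{-1}\mathcal L(\mathcal L+z)^{-1}f_u$$

has a nonzero solution. Distinct pairs $\{i,j\}$ carry distinct characters of the gauge group, so they decouple. Fix one pair and write $x=x_{ij}$ and $q=q_{ij}$. Taking scalar products with $x$ and $q$ gives a $2\times2$ linear system with determinant

$$\mathcal D_T(z)=1-(1-c)R_{xq}+c\,(R_{xx}R_{qq}-R_{xq}^2).\tag{C.1}$$

This function is analytic, and tends to $1$ at infinity, in a half-plane slightly larger than $\operatorname{Re}z\ge0$. It suffices to show that it has no zero with $\operatorname{Re}z\ge0$. All estimates below are uniform in that region.

**The noiseless determinant.** By the spectral theorem, $R(z)=\int(\lambda+z)^{-1}\Sigma_T(d\lambda)$ for a positive semidefinite matrix measure $\Sigma_T$ on $(0,\infty)$. Its moments are

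$$\int\lambda^k\,d\Sigma_T^{fg}=\int\nabla f\cdot\nabla\mathcal L^kg\;d\rho_T .$$

The integrand on the right is a polynomial in $T$ with bounded continuous coefficients. As $T\to0$, the integral tends to $\nabla f\cdot(\nabla^2U)^k\nabla g$ evaluated at $\beta_nJ^\circ$, since all minimizers give the same value. By the method of moments, $\Sigma_T$ converges weakly to

$$\Sigma_0=\sum_{p=0}^2\frac{\dim\mathcal E_p}{d}\begin{pmatrix}1&\chi_p\\ \chi_p&\chi_p^2\end{pmatrix}\delta_{\Lambda_p}.$$

Let $R^0$ and $\mathcal D_0$ be formed from $\Sigma_0$. The three weights are $O(n^{-2})$, $2/n$ and $1-o(1)$. By (A.4), as $n\to\infty$,

$$R^0_{xx}=\frac1{\alpha+z}+o(1),\qquad R^0_{xq}=\frac{v^2}{\alpha+z}+o(1),\qquad R^0_{qq}=\frac{v^4}{\alpha+z}+\zeta_1+o(1).$$

Here $\zeta_1=2\chi_1^2/[n(\Lambda_1+z)]$ is bounded and has nonnegative real part. Hence

$$\mathcal D_0(z)=\frac{z+2m^2v+c\,\zeta_1}{z+\alpha}+o(1).$$

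For large $n$ we conclude that $\inf|\mathcal D_0|>0$ and $\mathcal D_0(0)>0$.

**The slow modes.** Weak convergence does not control $R$ near $z=0$, where rare jumps between patterns contribute. To isolate them, let

$$\varphi=x-\epsilon q,\qquad\epsilon=\frac{\beta_n}{nq_*}=O(1/n).$$

The function $\varphi$ vanishes at every minimizer. Since $R^0_{\varphi\varphi}(0)\to1/\alpha$, we may fix $n$ so large that also

$$\sigma=cR^0_{\varphi\varphi}(0)-(1-c)\epsilon>0 .$$

In these variables (C.1) reads

$$\mathcal D_T=1-(1-c)(R_{\varphi q}+\epsilon R_{qq})+c\,(R_{\varphi\varphi}R_{qq}-R_{\varphi q}^2).$$

Now let $T\to0$, and split the spectral integral at $\lambda_0=\frac12\min_p\Lambda_p$. The part above $\lambda_0$ converges uniformly to $R^0$, and the mass below $\lambda_0$ tends to zero. Laplace's method gives

$$R_{\varphi\varphi}(0)=T^{-1}\int\varphi^2\,d\rho_T\ \longrightarrow\ \nabla\varphi\cdot(\nabla^2U)^{-1}\nabla\varphi=R^0_{\varphi\varphi}(0).$$

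Therefore $\int_0^{\lambda_0}\lambda^{-1}d\Sigma_T^{\varphi\varphi}\to0$, and the slow part of $R_{\varphi\varphi}$ is $o(1)$.

Let $\zeta(z)=\int_0^{\lambda_0}(\lambda+z)^{-1}d\Sigma_T^{qq}$. Then $\operatorname{Re}\zeta\ge0$ and $z\zeta\to0$. For fixed $z$ the integrand lies in a single quadrant, so $\int_0^{\lambda_0}|\lambda+z|^{-1}d\Sigma_T^{qq}\le\sqrt2\,|\zeta|$. By Cauchy–Schwarz, the slow part of $R_{\varphi q}$ is $o(|\zeta|^{1/2})$. Using $|R^0_{\varphi\varphi}(z)-R^0_{\varphi\varphi}(0)|\le C|z|$, we obtain

$$\mathcal D_T(z)=\mathcal D_0(z)+\sigma\zeta(z)+o\big(1+|\zeta(z)|\big).$$

Suppose that $\mathcal D_T(z_T)=0$ along a sequence $T\to0$, with $\operatorname{Re}z_T\ge0$. Since $\inf|\mathcal D_0|>0$, the values $|\zeta(z_T)|$ stay bounded away from zero. Since $z\zeta\to0$, it follows that $z_T\to0$. But $\operatorname{Re}\zeta\ge0$ implies

$$|\mathcal D_0(0)+\sigma\zeta|\ge\max\big(\mathcal D_0(0),\,\sigma|\zeta|\big),$$

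which contradicts the previous display. ∎
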